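# Temporal Maximin Shares under Identical Days: Exponent 1/2 in the Worst Case and 2/5 for Almost All Numbers of Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study temporal fair division when the same set of indivisible goods arrives every day and $n$ agents have additive valuations. Let $\alpha^*(n)$ be the best fraction of the maximin share that can be guaranteed to every agent after every day. For arbitrary arrivals the corresponding ratio is known to be $1/n$.

We give a picking schedule, independent of the valuations, that guarantees $1/(24\sqrt n)$. This is optimal up to a constant factor among deterministic rules that see only rankings. For unrestricted rules, the answer depends on the arithmetic of $n$. We prove that $\alpha^*(n)=O(n^{-1/3})$ for every $n$, that $\alpha^*(n)=\Theta(n^{-1/2})$ when $n$ is a perfect square, and that $\alpha^*(n)$ is $n^{-2/5}$ up to logarithmic factors for a set of $n$ of density one.

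We also settle the question of Choi and Li on approximate temporal EFX under identical days. The optimal ratio is exactly $1/\sqrt2$ for two agents, and no positive ratio can be guaranteed for three or more.

## 1 Introduction

Many allocation problems recur: a food bank receives a standing delivery, or a cluster releases the same time slots every day. Recipients then care about what they hold at each moment, as well as at the end. Temporal fair division models this by requiring the cumulative allocation to be fair after every round [10, 11, 13].

With arbitrary arrivals this requirement is expensive, even when the future is known. Only a $1/n$ fraction of the maximin share can be maintained [6, 9], and no positive approximation of envy-freeness up to any good (EFX) can be maintained [7]. The hard instances first distribute small goods and then release much larger ones.

The *identical days* setting excludes such instances, since every good is already present on the first day. Choi and Li [7] examined two notions in this setting:

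- **Temporal maximin share (TMMS).** They showed that the exact guarantee can fail for two agents. This leaves every ratio between $1/n$ and a constant possible.
- **Temporal EFX (TEFX).** They showed that the exact guarantee can fail, obtained ratio $1/2$ for two agents, and posed the best ratio as an open problem.

We therefore ask: *how much fairness can be maintained after every day when all days are the same?*

### 1.1 Our Contribution

Table 1 summarizes the results. We have not optimized the TMMS constants.

| Guarantee | Previously known | This paper |
|---|---|---|
| TMMS, every $n$ | at least $1/n$ [6] | between $\frac1{24\sqrt n}$ and $O(n^{-1/3})$ (Theorems 1, 3) |
| TMMS, square $n$ | at least $1/n$ [6] | $\Theta(n^{-1/2})$ (Theorems 1, 3) |
| TMMS, almost all $n$ | at least $1/n$ [6] | $n^{-2/5}$ up to logarithmic factors (Theorem 4) |
| TMMS, deterministic ordinal rules | – | $\Theta(n^{-1/2})$ (Theorems 1, 2) |
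| TEFX, $n=2$ | in $[\frac12,1)$ [7] | exactly $1/\sqrt2$ (Theorem 5) |
| TEFX, $n\ge3$ | – | no positive ratio (Theorem 5) |

*Table 1. Optimal ratios under identical days, for additive goods.*

In Section 3, we construct a picking schedule with ratio $\Omega(n^{-1/2})$ and show that deterministic rules cannot do better from rankings alone.

In Section 4, we prove that a polynomial loss is unavoidable, even for identical bi-valued valuations. The obstruction is a pair of nearby lattice points on opposite sides of the hyperbola $kt=n$, where $k$ counts goods and $t$ counts days.

In Section 5, we give a converse. If the lattice points near this hyperbola are well separated, then every additive instance admits a better allocation. Together, the two directions give the exponent $2/5$ for almost all $n$.

In Section 6, we determine the optimal TEFX ratio.

### 1.2 Related Works

He et al. [13], Elkind et al. [11] and Cookson et al. [10] developed temporal fairness, mainly for envy-freeness up to one good (EF1). Cookson et al. also treated identical days, where the ordinal version of EF1 cannot always be maintained. Choi and Li [7, 8] introduced TMMS. Choi, Li and Teh [9] showed that no ratio above $1/n$ is possible for arbitrary arrivals, and Chen [6] attained $1/n$. Igarashi et al. [14] and Adams and Segal-Halevi [1] study repeated allocations under envy-based and proportionality criteria.

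For a single day, the best maximin share ratio obtainable from rankings is $\Theta(1/\log n)$ [2, 12]. We use three standard tools: the reduction to a common ranking of Bouveret and Lemaître [4], the truncated proportional share of Babaioff et al. [3], and the rounding method of Shmoys and Tardos [16]. One estimate uses the mean value theorem of Montgomery and Vaughan [15].

## 2 Preliminaries

Write $[k]=\{1,\dots,k\}$. There are $n\ge2$ agents and a set $M$ of $m$ goods. On each of $T$ days, one copy of $M$ arrives and must be allocated irrevocably. Agent $i$ has a nonnegative additive valuation $v_i$, equal on all copies of a good. Her bundle after day $t$ is $A_i^t$. Running times are measured in $n$, $m$, $T$ and the encoding length of the values.

**Definition 1 ($\alpha$-TMMS).** The maximin share [5] $\mu_i(t)$ is the maximum, over partitions of $t$ copies of $M$ into $n$ bundles, of the least $v_i$-value of a bundle. An allocation is $\alpha$-TMMS if $v_i(A_i^t)\ge\alpha\mu_i(t)$ for all $i$ and $t$. We let $\alpha^*(n)$ be the supremum of the $\alpha$ for which every identical days instance with $n$ agents has such an allocation.

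**Definition 2 ($\alpha$-TEFX).** An allocation is $\alpha$-TEFX if $v_i(A_i^t)\ge\alpha\, v_i(A_j^t\setminus\{g\})$ for all $i,j,t$ and all $g\in A_j^t$.

**Definition 3 (Picking Schedule).** The *cell* $(r,u)\in[m]\times[T]$ is the $r$-th pick of day $u$, and $r$ is its *rank*. A picking schedule assigns each cell to an agent, who takes her favorite remaining good at that turn.

When an agent is fixed we drop her index. We list her values as $w_1\ge w_2\ge\cdots$, with $w_r=0$ for $r>m$, and put $\tau_k=\sum_{r>k}w_r$. A cell of rank $r$ brings her at least $w_r$, which we call the *value* of the cell. In our algorithms we assume $m\ge n$ by adding worthless goods.

Let $R(k,t)=[k]\times[t]$. If $kt<n$, the *slack* of this rectangle is $s=n-kt$.

**Lemma 1.** For every agent and every day $t$,
$$\mu(t)\le\bar\mu(t):=\min_{k\ge0,\ kt<n}\ \frac{t\tau_k}{n-kt}.$$

*Proof.* In any partition, at least $n-kt$ bundles contain no copy of the top $k$ goods. Their total value is at most $t\tau_k$. ∎

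The bound $\bar\mu(t)$ is the truncated proportional share [3]. It is nondecreasing in $t$ and equals $t\tau_0/n$ for $t\ge n$.

The *greedy rule* assigns a set $P$ of cells in order of days. Each cell goes to an agent whose smallest rank received so far is largest, where an agent without cells has smallest rank $\infty$. An agent *misses* $R(k,t)$ if the rule gives her no cell of $P\cap R(k,t)$.

**Lemma 2.** Exactly $\max\{0,\,n-|P\cap R(k,t)|\}$ agents miss $R(k,t)$.

*Proof.* Fix $k$. While some agent has no cell of rank at most $k$, every cell goes to such an agent. Each cell of rank at most $k$ therefore reduces their number by one, until it reaches zero. ∎

Since $w_r=\sum_{K\ge r}(w_K-w_{K+1})$, we have the following comparison.

**Observation 1.** Consider two weighted collections of cells, all of rank greater than $k$, and let $c\ge0$. Suppose that, for every $K$, the weight of the first on ranks at most $K$ is at least that of the second minus $c$. Then the value of the first is at least the value of the second minus $c\,w_{k+1}$.

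A *request* is a nonnegative weighting of cells made by one agent. Its *fractional value* is the weighted sum of her cell values. An agent may make several requests. The *load* of a cell is its total weight over all requests.

**Lemma 3 (after [16]).** Suppose all loads are at most $1$. Without using the valuations, one can give the requests disjoint subsets of their supports in polynomial time so that the following holds. A request of fractional value $F$ supported on ranks greater than $k$ receives value at least $F-w_{k+1}$.

*Proof.* Sort the support of each request by rank. Cut its weight into consecutive slots of weight one, splitting cells where needed, and discard an incomplete last slot. This is a fractional matching of slots to cells that covers all slots. Hence there is an integral matching on the same edges that covers all slots. A request with weight $x$ on ranks at most $K$ receives at least $\lfloor x\rfloor$ such cells. Apply Observation 1 with $c=1$. ∎

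## 3 Ordinal Preferences

A deterministic rule is *ordinal* if its allocation depends only on $n,m,T$ and the agents' rankings of $M$. Picking schedules are examples.

Our schedule has two parts. The cells under the hyperbola $ru=n$ give every agent one highly ranked good at all times. The other cells compensate agents who miss a rectangle. By Lemma 1, an agent may need large compensation when the slack is small, but then few agents miss the rectangle. Call $(k,t)$ *tight* if $t\le T$ and $0<n-kt<\sqrt n/2$. Tight pairs have $k\ge1$.

**Algorithm 1.**

1. Assign $P=\{(r,u)\in[m]\times[T]:ru\le n\}$ by the greedy rule. Call the other cells *free*.
2. Make the following requests.
   - **(A)** For each power of two $U=1,2,4,\ldots\le T$, every agent requests weight $1/(2n)$ on each free cell of the days in $(U/2,U]$.
   - **(B)** For each tight $(k,t)$ with $t\le\sqrt n$ and slack $s$, every agent missing $R(k,t)$ requests weight $t/(16s\sqrt n)$ on each free cell of day $t$.
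   - **(C)** For each tight $(k,t)$ with $t>\sqrt n$ and slack $s$, every agent missing $R(k,t)$ requests weight $k/(4s\sqrt n)$ on each cell $(r,u)$ with $r>k$ and $n/(k+1)<u\le t$. All these cells are free.
3. Round the requests by Lemma 3 and assign leftover cells arbitrarily.

**Theorem 1.** Under identical days, Algorithm 1 computes in polynomial time a picking schedule that depends only on $n,m,T$ and is $\frac1{24\sqrt n}$-TMMS for all additive valuations.

*Proof.* If $kt\le n$, then $R(k,t)\subseteq P$. If $kt>n$, list the cells of $R(k,t)$ day by day. Cell $(r,u)$ has position $k(u-1)+r\ge ru$, so the first $n$ cells lie in $P$. By Lemma 2, exactly $\max\{0,n-kt\}$ agents miss $R(k,t)$.

*Loads.* Type (A) contributes at most $1/2$ to a cell.

For a fixed day $t\le\sqrt n$, there are at most $\sqrt n/(2t)+1$ tight pairs. The $s$ requests of one pair together contribute $t/(16\sqrt n)$. So type (B) contributes at most $3/32$.

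A day $u$ used by a type (C) request satisfies $n/(k+1)<u<n/k$, which determines $k$. Here $k<\sqrt n$. There are at most $\sqrt n/(2k)+1$ tight pairs with this $k$, each contributing $k/(4\sqrt n)$. So type (C) contributes at most $3/8$. The total load is at most $31/32$.

*Values.* Fix an agent and a day $t$, and let $V$ be her value after that day. Nobody misses $R(n,1)$, so she has a cell of $P$. Let $k+1$ be the smallest rank among her cells of $P$ up to day $t$. She misses $R(k,t)$, so $s=n-kt>0$. All free cells up to day $t$ have rank greater than $k$.

Take any of her requests supported on the first $t$ days, with fractional value $F$. Her cell of rank $k+1$ pays for the rounding loss, so
$$V\ge\max\{w_{k+1},F\}.$$
Recall also that $t\tau_k\ge s\mu(t)$.

**Case 1: $(k,t)$ is not tight.** Let $U$ be the largest power of two not exceeding $t$. There are more than $t/4$ days in $(U/2,U]$, and each has fewer than $4n/t$ cells in $P$. Her type (A) request has
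$$F\ge\frac t{8n}\Big(\tau_k-\frac{4n}tw_{k+1}\Big)=\frac{t\tau_k}{8n}-\frac{w_{k+1}}2 .$$
Hence $V\ge t\tau_k/(12n)\ge s\mu(t)/(12n)\ge\mu(t)/(24\sqrt n)$.

**Case 2: $(k,t)$ is tight and $t\le\sqrt n$.** At most $s/t$ cells of day $t$ lie in $P$ and have rank greater than $k$. Her type (B) request has
$$F\ge\frac t{16s\sqrt n}\Big(\tau_k-\frac stw_{k+1}\Big)\ge\frac{\mu(t)-w_{k+1}}{16\sqrt n}.$$
Hence $V\ge\mu(t)/(17\sqrt n)$.

**Case 3: $(k,t)$ is tight and $t>\sqrt n$.** Since $s<t/2$, her type (C) request uses at least
$$t-\frac n{k+1}=\frac{t-s}{k+1}\ge\frac t{4k}$$
days. Hence $V\ge F\ge t\tau_k/(16s\sqrt n)\ge\mu(t)/(16\sqrt n)$. ∎

The next theorem, proved in Appendix A.1, shows that this is the right order for ordinal rules.

**Theorem 2.** For every $n$, the TMMS ratio guaranteed by any deterministic ordinal rule under identical days is $O(n^{-1/2})$, even for identical valuations.

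## 4 Identical Bi-valued Valuations

We now allow the allocator to know all values. A polynomial loss remains, for the reason shown in the following example.

**Example 1.** Let $n=9$, and let each day bring goods of values $4,4,1$. After day 3 there are nine goods and all shares are positive, so each agent must hold exactly one good. After day 4 there are eight large goods and four small ones, and the share is $4$. Some agent has no large good, and she holds at most two small ones.

**Lemma 4.** Let $k\ge0$ and $1\le d<t$ be integers with $kt<n\le(k+1)(t-d)$, and let $s=n-kt$. Then
$$\alpha^*(n)\le\frac{t-kd}{s\lfloor t/s\rfloor}\le\frac{2(t-kd)}t .$$

*Proof.* On each of $t$ days, $k$ large goods of value $t$ and one small good of value $1$ arrive. The hypothesis gives $s\le t-kd$. Placing the large goods in singleton bundles shows that $\mu(t)\ge\lfloor t/s\rfloor\ge t/(2s)$.

Consider an $\alpha$-TMMS allocation with $\alpha>0$. At least $n$ goods have arrived by day $t-d$, so every agent holds a good then. At most $k(t-d)$ agents hold a large one at that time.

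Let $p\ge s$ agents have no large good after day $t$. Among the other $n-p$ agents, at least $n-p-k(t-d)$ hold a small good. The $p$ agents therefore share at most
$$t-\big(n-p-k(t-d)\big)=p+(t-kd-s)$$
small goods. One of them has value at most $1+(t-kd-s)/p\le(t-kd)/s$. ∎

Suitable triples $(k,t,d)$ arise whenever $4dn$ lies slightly below a square.

**Lemma 5.** If $d,\ell$ are positive integers and $E=\ell^2-4dn\ge d^2$, then $\alpha^*(n)\le6\sqrt{E/(dn)}$.

*Proof.* The inequality $x(\ell-dx)\ge n$ is equivalent to $|\ell-2dx|\le\sqrt E$. It has an integer solution because $\sqrt E\ge d$, and all its solutions are positive. Let $k+1$ be the least integer solution and put $t=\ell-dk$. Then $kt<n\le(k+1)(t-d)$.

By minimality, $t-kd=\ell-2dk$ lies in $(\sqrt E,\sqrt E+2d]$. Thus $t-kd\le3\sqrt E$ and $t\ge\ell/2\ge\sqrt{dn}$. Apply Lemma 4. ∎

**Theorem 3.** Under identical days, the following bounds hold, and they are witnessed by identical bi-valued valuations.

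1. If $n$ is a perfect square, then $\alpha^*(n)\le2/(\sqrt n+1)$.
2. For every $n$, $\alpha^*(n)=O(n^{-1/3})$.
3. For all but $O(N/\log^2N)$ integers $n\in[N,2N)$, $\alpha^*(n)=O(n^{-2/5}\sqrt{\log n})$.

*Proof.* For (1), use Lemma 4 with $k=\sqrt n-1$, $t=\sqrt n+1$ and $d=1$, so that $s=1$.

For (2), use Lemma 5 with $d=\lceil n^{1/3}\rceil$ and $\ell=\lceil\sqrt{4dn+d^2}\rceil$. Then $d^2\le E\le d^2+2\ell=O(n^{2/3})$.

Part (3) is proved in Appendix A.2. ∎

## 5 General Additive Valuations

Theorems 1 and 3 give $\alpha^*(n)=\Theta(n^{-1/2})$ for square $n$. We now show that squares are exceptional.

**Theorem 4.** There are constants $c,C>0$ such that, for all but $O(N/\log^2N)$ integers $n\in[N,2N)$,
$$\frac{c\,n^{-2/5}}{\log^3n}\ \le\ \alpha^*(n)\ \le\ C\,n^{-2/5}\sqrt{\log n}.$$

The upper bound is Theorem 3(3). For the lower bound, we change Algorithm 1 in two ways. We withhold some cells from the greedy rule, and agents request only the cells that their values require.

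**Definition 4 (Reserve).** Let $0<\gamma\le1$. A set $W$ of pairs of positive integers is a *$\gamma$-reserve* for $n$ if the following hold for all $k\ge0$ and $t\ge1$.

- **(R1)** $|R(k,t)\setminus W|\ge\min\{n,\,2kt-n\}$.
- **(R2)** If $s=n-kt>0$ and $K>k$, then $|W\cap((k,K]\times[t])|\ge\gamma(K-k)t-s$.

**Lemma 6.** If $n$ has a $\gamma$-reserve, then $\alpha^*(n)=\Omega(\gamma/\log^2n)$.

*Proof.* Put
$$\Lambda=2\log_2n+4,\qquad\eta=\frac1{\log_2n+9},\qquad\varepsilon=\frac{\gamma\eta}{8\Lambda}.$$
We first treat days $1,\dots,n$. Assign the cells outside $W$ by the greedy rule to $n$ placeholders, called *roles*. By (R1) and Lemma 2, no role misses a rectangle of area at least $n$, and at most $2s$ roles miss a rectangle of slack $s$. Give the roles to the agents by a uniformly random bijection $\sigma$.

*Requests.* Fix an agent. A *scale* is a number $z=2^j$, with $j\in\mathbb Z$, such that $z\le\bar\mu(t)<2z$ for some $t\le n$. For each scale, let $t$ be the first such day and let $k=|\{r:w_r\ge\varepsilon z\}|$. We will give her value $\varepsilon z$ by day $t$. Doing so for every scale gives her at least $\frac\varepsilon2\bar\mu(u)$ on each day $u\le n$.

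If her role does not miss $R(k,t)$, she already has this value. This is always so when $kt\ge n$, so consider a scale with $s=n-kt>0$. Then $t\tau_k\ge sz$. Let $K>k$ be least with $\tau_K\le\tau_k/2$, and let $Q=W\cap((k,K]\times[t])$. By (R2) and Observation 1, the value of $Q$ is at least
$$\gamma t(\tau_k-\tau_K)-sw_{k+1}\ \ge\ \frac{\gamma sz}2-s\varepsilon z\ \ge\ \frac{\gamma sz}4 .$$
If her role misses $R(k,t)$, she requests weight $8\varepsilon/(\gamma s)$ on each cell of $Q$. The fractional value is at least $2\varepsilon z$. If all loads are at most $1$, Lemma 3 then gives her at least $\varepsilon z$.

*Each rank is used by few scales.* Let $h<n$ attain the minimum defining $\bar\mu(t)$. Then $\tau_h<2nz$, so $\tau_k\le\tau_h+hw_{k+1}<3nz$. Also $z\le t\tau_k\le n\tau_k$.

If $r\in(k,K]$, then $\tau_{r-1}\le\tau_k<2\tau_{r-1}$, and therefore
$$\frac{\tau_{r-1}}{3n}<z<2n\tau_{r-1}.$$
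So, for each agent, a rank $r$ lies in $(k,K]$ for at most $\Lambda$ scales.

*Loads.* Fix $r$. Consider the requests that agent $i$ would make in role $a$ and that have $r\in(k,K]$. Let $y(i,a)$ be the sum of their weights $8\varepsilon/(\gamma s)$. By the bounds on scales and on missing roles,
$$y(i,a)\le\eta,\qquad\sum_ay(i,a)\le2\eta .$$
Every cell of rank $r$ has load at most $Z_r=\sum_iy(i,\sigma(i))$.

Any $j$ prescribed agent–role pairs all occur with probability at most $(n-j)!/n!\le(e/n)^j$. Using $2^x\le1+x$ on $[0,1]$ and expanding the product gives
$$\mathbb E\,2^{Z_r/\eta}\le\mathbb E\prod_i\Big(1+\frac{y(i,\sigma(i))}\eta\Big)\le\sum_{j\ge0}\Big(\frac en\Big)^j\frac{(2n)^j}{j!}=e^{2e}<2^8 .$$
By Markov's inequality, $\Pr[Z_r>1]<1/(2n)$. Every request has $k<n$, so $Z_r\le Z_n$ for $r>n$. Thus all loads are at most $1$ with probability at least $1/2$.

*Later days.* After day $n$, each agent has at least $\varepsilon\tau_0/2$. In each further block of $n$ days, give each agent one entire day. For $jn\le t<(j+1)n$ with $j\ge1$, her value is at least $(j-1+\varepsilon/2)\tau_0$ and her share is at most $(j+1)\tau_0$. The allocation is therefore $\varepsilon/4$-TMMS. ∎

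A reserve exists when the lattice points close to the hyperbola are far from each other.

**Definition 5 (Isolation).** A pair of positive integers $(k,t)$ is *near* if $|kt-n|\le300\gamma^2n$. The number $n$ is *$\gamma$-isolated* if there are no distinct near pairs $(k,t)$ and $(k',t')$ with
$$k,t\ge\frac1{16\gamma},\qquad|k'-k|\le10\gamma k,\qquad|t'-t|\le10\gamma t.$$

**Lemma 7.** If $2/\sqrt n\le\gamma\le1/100$ and $n$ is $\gamma$-isolated, then $n$ has a $\gamma$-reserve.

*Proof.* Call $(k,t)$ *critical* if $0<n-kt<16\gamma^2n$ and $k,t\ge1/(16\gamma)$. Its *block* is
$$B(k,t)=\{(r,u):k<r\le(1+16\gamma)k,\ \ (1-\gamma)t<u\le t\}.$$
The block spans $\lceil\gamma t\rceil\le17\gamma t$ days, so it has at most $272\gamma^2n$ cells. Let $W$ be the union of all blocks and all cells with $ru>n$.

*Proof of (R2).* Put $D=K-k$. We may assume $s<\gamma Dt$. At least $D/2$ ranks $r\in(k,K]$ satisfy $r-k\ge D/2$. Each has $rt-n\ge Dt/4$, so it has at least $\max\{1,Dt/(4K)\}$ days $u\le t$ with $ru>n$. This gives $\gamma Dt$ cells if $t\le1/(2\gamma)$ or $D\ge8\gamma K$.

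Otherwise $t>1/(2\gamma)$ and $K\le2k$. Hence $1\le D<16\gamma k$ and $s<\gamma Dt<16\gamma^2n$. So $(k,t)$ is critical, and its block supplies at least $\gamma t$ cells of each rank in $(k,K]$.

*Proof of (R1).* Every rectangle of area at least $n$ contains a minimal such rectangle. It therefore suffices to treat $k,t\ge1$ with $(k-1)t<n$ and $k(t-1)<n$, which includes all nonempty rectangles of area below $n$. Only the corner $(k,t)$ can then satisfy $ru>n$. If $R(k,t)$ meets no block, at least $\min\{n,kt\}$ of its cells lie outside $W$, as required.

Suppose it meets $B(k_0,t_0)$. Then $k>k_0$ and $t>(1-\gamma)t_0$. Moreover,
$$kt<n+\min\{k,t\}\le n+2\sqrt n\le(1+\gamma)n,\qquad k_0t_0\ge(1-\gamma)n.$$
It follows that $k/k_0$ and $t/t_0$ both lie in $[1-\gamma,1+4\gamma]$.

Isolation now has two consequences. First, $R(k,t)$ meets no second block, since the two critical pairs would violate Definition 5. Second, $(k,t)$ is not near. Hence
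$$|R(k,t)\cap W|\le272\gamma^2n+1\le|kt-n|.$$
At least $kt-|kt-n|=\min\{n,2kt-n\}$ cells remain. ∎

**Lemma 8.** Let $\gamma=N^{-2/5}/\log N$. All but $O(N/\log^4N)$ integers $n\in[N,2N)$ are $\gamma$-isolated.

*Proof.* Let $N$ be large and put $S=600\gamma^2N$. A non-isolated $n$ has a witness $(k,t),(k+p,t+q)$ with $(p,q)\ne(0,0)$ and
$$kt\le3N,\qquad k,t\ge\frac1{16\gamma},\qquad|q|\le10\gamma t,\qquad|p(t+q)+qk|\le2S.$$
Each witness serves at most $2S+1$ values of $n$.

Since $\gamma S\to0$, we have $2S<\min\{k,t\}$. So neither $p$ nor $q$ is zero. Also $|p|t/2\le|q|k+2S\le2|q|k$, which gives $|p|\le12N|q|/t^2$. Given $t,q,p$, there are at most $4S/|q|+1$ choices of $k$. Finally, $t\le48\gamma N$. The number of witnesses is thus at most
$$\sum_{t\le48\gamma N}\ \sum_{1\le|q|\le10\gamma t}\frac{24N|q|}{t^2}\Big(\frac{4S}{|q|}+1\Big)
=O\Big(\sum_{t\le48\gamma N}\Big(\frac{\gamma NS}t+\gamma^2N\Big)\Big)=O(\gamma^3N^2\log N).$$
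Multiplying by $2S+1$ gives $O(\gamma^5N^3\log N)=O(N/\log^4N)$. ∎

Lemmas 6, 7 and 8 together prove the lower bound of Theorem 4. ∎

In particular, $\alpha^*$ is far from monotone. If $n$ is a large square, then almost every $n'\in[n,2n)$ has $\alpha^*(n')=n^{1/10+o(1)}\alpha^*(n)$. By Theorem 2, knowing the values rather than only the rankings is also worth a factor $n^{1/10+o(1)}$ for almost all $n$.

## 6 Temporal EFX

For TEFX the optimal ratio can be found exactly. With two agents, the only difficult case is that of a single good carrying most of the daily value for both. We then choose between two schedules according to the value of the remaining goods. The proof is in Appendix A.3.

**Theorem 5.** Consider identical days with additive valuations.

1. For two agents, a $\frac1{\sqrt2}$-TEFX allocation can be computed in polynomial time. No larger ratio can be guaranteed, even for identical valuations.
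2. For every $n\ge3$ and $\alpha>0$, some two-day instance with identical bi-valued valuations has no $\alpha$-TEFX allocation.

## 7 Discussion and Future Works

Identical days improve the worst-case TMMS ratio from $1/n$ to order $1/\sqrt n$, but they do not make it constant. The remaining loss comes from days on which the best goods almost suffice for everyone, and this is why the arithmetic of $n$ matters.

We have not determined $\alpha^*(n)$ for every individual $n$. In particular, we do not know whether the bound $O(n^{-1/3})$ can be replaced by $n^{-2/5+o(1)}$ for all $n$. The logarithmic gap in Theorem 4 also remains. Our results do not decide whether exact temporal EF1 is always achievable under identical days, a question left open in [8].

## A Appendix

### A.1 Proof of Theorem 2

We may assume $n\ge144$. Put $a=\lfloor\sqrt n/3\rfloor$, $b=\lfloor a/4\rfloor$, $m=4n$ and $T=a+b\le\sqrt n/2$. Give all agents the same ranking, and identify $(r,u)$ with the copy of the $r$-th good on day $u$.

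An ordinal rule with ratio $\alpha>0$ returns one allocation that is $\alpha$-TMMS for every valuation with this ranking. By continuity, this includes valuations with ties.

For $a<t\le T$, put $k_t=\lfloor n/t\rfloor-1$. The slack of $R(k_t,t)$ lies in $[t,2t)$. Let $X_t$ be the set of agents with no good in $R(k_t,t)$, so that $|X_t|\ge t>a$.

First value the top $k_t+2$ goods at $1$ and the others at $0$. The share on day $t$ is positive, so every agent owns a good in $R(k_t+2,t)$.

If $a<t'<t$, then $n/t'-n/t\ge4$, so $k_{t'}\ge k_t+2$. An agent in $X_t\cap X_{t'}$ therefore owns a good of rank $k_t+1$ or $k_t+2$ from a day in $(a,T]$. There are only $2b\le a/2$ such goods. Hence $X_t$ has at least $a/2$ agents who lie in no earlier $X_{t'}$, and $|\bigcup_tX_t|\ge ab/2$.

Now value the top $k_t$ goods at $mT$ and the others at $1$. The share on day $t$ is at least $\lfloor(m-k_t)/2\rfloor\ge n$. So every agent in $X_t$ owns at least $\alpha n$ goods.

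There are $mT\le5na$ goods in total. Thus $\alpha n\cdot ab/2\le5na$, and $\alpha\le10/b=O(n^{-1/2})$. ∎

### A.2 Proof of Theorem 3(3)

We use the following theorem [15]. If real numbers $\lambda_j$ pairwise differ by at least $\Delta>0$, then for every interval $I$ and every finite sum,
$$\int_I\Big|\sum_ja_je^{2\pi i\lambda_jx}\Big|^2dx\le\Big(|I|+\frac1\Delta\Big)\sum_j|a_j|^2.\tag{MV}$$

Let $N$ be large. Put $Y=N^{1/5}\log N$ and $\delta=Y^{3/2}/\sqrt N$, so that $\delta Y=(\log N)^{5/2}$. Let $\mathcal D$ be the set of squarefree integers in $[Y,2Y]$. It has size $\Theta(Y)$.

Call $n\in[N,2N)$ *covered* if $\ell-2\sqrt{dn}\in[\delta,5\delta]$ for some $d\in\mathcal D$ and some integer $\ell$. In that case $E=\ell^2-4dn$ satisfies
$$d^2\le4Y^2=4\delta\sqrt{YN}\le E=O(Y^2).$$
Lemma 5 gives $\alpha^*(n)=O(\sqrt{Y/N})$, which is the claimed bound. It remains to count the uncovered $n$.

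Let $\varphi$ be the $1$-periodic tent function of height $1$ that is positive exactly on $(-4\delta,-2\delta)+\mathbb Z$. Its Fourier coefficients satisfy
$$c_0=\delta,\qquad|c_h|\le\frac1{\pi^2h^2\delta}\quad(h\ne0),\qquad\sum_h|c_h|^2\le\delta .$$
For $H=\lceil\delta^{-2}\rceil$ we have $\sum_{|h|>H}|c_h|\le\delta/2$. Define
$$G(x)=\sum_{d\in\mathcal D}\ \sum_{0<|h|\le H}c_he^{2\pi ih\sqrt d\,x}.$$

Let $n$ be uncovered and let $x\in I_n=[2\sqrt n,2\sqrt{n+1})$. For each $d\in\mathcal D$ we have $0\le x\sqrt d-2\sqrt{dn}\le\sqrt{2Y/N}\le\delta$, so $\varphi(x\sqrt d)=0$. Summing the Fourier series over $d$ gives $|G(x)|\ge\delta|\mathcal D|/2$.

Since each $d$ is squarefree, the integer $h^2d$ determines $|h|$ and $d$. Two frequencies of the same sign therefore differ by
$$\frac{|h^2d-h'^2d'|}{|h|\sqrt d+|h'|\sqrt{d'}}\ge\frac1{2H\sqrt{2Y}},$$
and frequencies of opposite signs differ by more. Also $H\sqrt Y=O(\sqrt N)$. Applying (MV) on $I=[2\sqrt N,2\sqrt{2N}]$ gives
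$$\int_I|G|^2=O(\sqrt N\,\delta|\mathcal D|).$$

The intervals $I_n$ are disjoint, and each has length at least $1/\sqrt{2N}$. Hence the number of uncovered $n$ is $O\big(N/(\delta|\mathcal D|)\big)=O\big(N/(\log N)^{5/2}\big)$. ∎

### A.3 Algorithm and Proof of Theorem 5

**Algorithm for two agents.** If an agent values everything at zero, give all goods to the other. Otherwise normalize $v_i(M)=1$. Note that $5/7>1/\sqrt2$.

Suppose $M$ has an EFX allocation in which each agent gets value at least $1/4$. Use it on odd days and swap its two bundles on even days. Day 1 is EFX, and there is no envy after an even day. After day $2j+1\ge3$, each agent values her own bundle at no less than $(j+\frac14)/(j+\frac34)\ge5/7$ times the other. Such an allocation of $M$ is available in two situations.

- *Some agent values every good at most $3/4$.* She places the goods, in decreasing order of value, into the currently lighter of two bundles. Removing any good from the heavier bundle makes it no heavier than the other. So the heavier bundle is a singleton or has value at most $2/3$, and both bundles are worth at least $1/4$ to her. The other agent chooses first.
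- *The agents value two different goods above $3/4$.* Give each agent her own such good, and place the rest arbitrarily.

In the remaining situation, both agents value the same good $g$ above $3/4$. Rescale so that $v_i(g)=1$. Put $B=M\setminus\{g\}$ and $r_i=v_i(B)<1/3$.

**Case 1: some $r_i\le(\sqrt2-1)/2$, say $r_1$.** Agent 1 receives $g$ on odd days, and agent 2 receives everything else. Agent 2 has no envy after one copy of $g$ is removed. After day $t$, agent 1 has value $\lceil t/2\rceil$ and values the other bundle at
$$\lfloor t/2\rfloor+tr_1\le\sqrt2\,\lceil t/2\rceil .$$

**Case 2: both $r_i>(\sqrt2-1)/2>1/5$.** We choose $S\subseteq B$ with $v_1(S)\ge r_1/3$ such that $|S|=1$ or $v_2(S)\le r_2/2$. If no single good suffices, add goods until their $v_1$-value first reaches $r_1/3$. This set and its complement in $B$ both have $v_1$-value at least $r_1/3$, and we take the one that agent 2 values less.

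Use the cumulative bundles below, written as multisets. Each row adds exactly one copy of $M$ to the previous row. On each day only the agent named in the last column can envy, and the entry is a lower bound on her EFX ratio.

| Day | Agent 1 | Agent 2 | Ratio |
|---|---|---|---|
| 1 | $g$ | $B$ | agent 2: EFX holds |
| 2 | $g+S$ | $g+2B-S$ | agent 1: $\frac{1+r_1/3}{1+5r_1/3}\ge\frac57$ |
| 3 | $2g+S$ | $g+3B-S$ | agent 2: see below |
| 4 | $2g+B+S$ | $2g+3B-S$ | agent 1: $\frac{2+r_1}{2+3r_1}\ge\frac79$ |
| 5 | $3g+2B$ | $2g+3B$ | agent 2: $\frac{2+3r_2}{3+2r_2}\ge\frac{13}{17}$ |
| 6 | $3g+3B$ | $3g+3B$ | no envy |

Consider day 3. If $|S|=1$, removing any good from agent 1 leaves $v_2$-value at most $2$, while agent 2 has at least $1+2r_2\ge\sqrt2$. Otherwise her ratio is at least $(1+5r_2/2)/(2+r_2/2)\ge5/7$.

From day 7 onward, the agents take entire days alternately, and the ratio stays at least $3/4$.

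**Tightness for two agents.** Let $x=(\sqrt2-1)/2$. On each of three days, goods of common values $1$, $x$ and $0$ arrive. Suppose an allocation has ratio greater than $1/\sqrt2$.

On day 1, the recipient of the good of value $1$, say agent 1, can receive nothing else. Otherwise the ratio is at most $x$. So agent 2 holds a good of value $0$ from then on.

On day 2, the good of value $1$ must go to agent 2, since otherwise her ratio is at most $2x$. The good of value $x$ must then go to agent 1, since otherwise agent 1 has ratio $1/(1+2x)=1/\sqrt2$.

Each agent now holds goods of values $1$ and $x$. Whoever receives the good of value $1$ on day 3 has value at least $2$ after a good of value $x$ is removed. The other agent has at most $1+2x=\sqrt2$, a contradiction.

By continuity, replacing the value $0$ by a sufficiently small positive number also rules out any fixed ratio above $1/\sqrt2$.

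**Three or more agents.** On each of two days, one good of value $L$ and $n-1$ goods of value $1$ arrive. Any positive ratio forces each agent to receive exactly one good on day 1. The recipient of the large good on day 2 then has value at least $L$ after her first good is removed. Since $n\ge3$, some agent has no large good, and her value is at most $2n-2$. The ratio is at most $(2n-2)/L$, which tends to $0$ as $L$ grows. ∎
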